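\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}[lem]{Definition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dr}[3]{\mathrm{D}_{#1}\left(#2\middle\|#3\right)}

\title{From Concentrated to Pure Differential Privacy:\\A Short, Constructive Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bun and Steinke showed that statistical queries which can be answered under zero-concentrated differential privacy can also be answered under pure differential privacy, using quadratically more data. Their proof is nonconstructive and passes through mutual information, Fano's inequality, packings, and nets. We give a direct proof that uses none of these. The pure mechanism reweights the output distribution of the given mechanism on one fixed dataset, and its accuracy follows from Jensen's and Pinsker's inequalities. We recover the full theorem, with error $4\alpha$ in place of $10\alpha$. One step of the argument also yields their mutual information bounds.
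\end{abstract}

{\small\tableofcontents}

\section{Introduction}

Pure differential privacy \cite{DMNS06} asks that changing one person's data change the probability of every event by at most a factor of $e^\eps$. Concentrated differential privacy \cite{DR16,BS16} asks only for bounds on the moments of the likelihood ratio. The weaker requirement can save data. For instance, estimating $k$ attribute means to constant average error takes about $\sqrt{k}$ records under concentrated privacy and about $k$ records under pure privacy.

Bun and Steinke \cite[Theorem 7.1]{BS16} proved that, for statistical queries, the saving is at most quadratic. We regard this as their main theorem, since it draws together their results on group privacy, lower bounds, and generalization. Here we give a simpler proof of it. We also prove the other three statements designated as theorems in their paper (Theorems 1.10, 1.11, and 6.3). No result of \cite{BS16} is assumed.

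\subsection{Our Approach: Reweighting One Output Distribution}

A dataset is a tuple $x\in\X^n$, and two datasets are \emph{neighbors} if they differ in at most one entry. We write $M(x)$ both for the output of a randomized mechanism and for its distribution. Logarithms are natural, and $\mathrm{D}_a$ is the R\'enyi divergence of order $a$ (see Section \ref{sec:renyi}).

\begin{defn}[Pure DP and zCDP \cite{DMNS06,BS16}]
Let $\eps,\xi,\rho\ge0$. A mechanism $M$ is \emph{$\eps$-DP} if $\mathbb{P}[M(x)\in S]\le e^\eps\,\mathbb{P}[M(x')\in S]$ for all neighbors $x,x'$ and all measurable $S$. It is \emph{$(\xi,\rho)$-zCDP} if
\[\dr{a}{M(x)}{M(x')}\le\xi+\rho a\]
for all neighbors $x,x'$ and all $a\in(1,\infty)$. When $\xi=0$ we write $\rho$-zCDP.
\end{defn}

A family of statistical queries is a map $q:\X\to\R^k$. Its value $q(x)$ on a dataset of any size is the average of $q$ over the entries. Error is measured in a norm $\|\cdot\|$ on $\R^k$.

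Suppose $M:\X^n\to\R^k$ answers $q$ accurately under zCDP. Fix any dataset $x^\circ\in\X^n$, chosen without looking at the private data. On input $x\in\X^{n'}$, our mechanism $M'$ does the following.
\begin{quote}
Draw $y$ from $M(x^\circ)$. With probability $\exp\left(-\frac{\eps n'}{4}\|y-q(x)\|\right)$, output $y$. Otherwise, start again.
\end{quote}
This is the exponential mechanism \cite{MT07} with base measure $M(x^\circ)$, so its output is $\eps$-DP. Moreover, the exponential moment of its error at parameter $\eps n'/4$ is \emph{exactly} the reciprocal of the acceptance probability. It therefore suffices to bound that one number from below. Two facts do this: some output distribution $M(\hat x)$ lies near $q(x)$, and every output distribution has bounded KL divergence from $M(x^\circ)$.

\subsubsection{Comparison to the Proof of Bun and Steinke}

The table lists the steps of the original proof and what becomes of them here.

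\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.5\textwidth}|p{0.41\textwidth}}
\textbf{In \cite{BS16}} & \textbf{Here}\\\hline
A R\'enyi triangle inequality, then group privacy at all orders (Lemma 5.2, Proposition 5.3) & A telescoping bound on KL divergence alone (Proposition \ref{prop:group})\\
Mutual information bound (Proposition 6.1) & Not needed\\
A packing that is also a net (Lemma 7.2) & Not needed\\
Fano's argument to bound its size (Lemma 7.4) & Not needed\\
Two cited utility bounds for the exponential mechanism (Lemma 7.3) & The identity in \eqref{eq:moment}\\
Generalization via an auxiliary mechanism that outputs a dual-norm witness (Proposition C.3, Lemma 7.5) & The identity \eqref{eq:swap}
\end{tabular}
\end{center}

Both proofs use Pinsker's inequality once. Apart from that, our proof of the main theorem uses only Jensen's and Markov's inequalities.

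\subsection{Results}

\subsubsection{Pure DP from zCDP}

The following is a special case of our main result, Theorem \ref{thm:main}. The general statement allows any norm, any $\eps>0$, and nonzero $\xi$, and it includes a tail bound.

\begin{thm}[cf.\ {\cite[Theorem 1.11]{BS16}}]\label{thm:intro}
Let $q:\X\to[0,1]^k$ and $\alpha>0$. Suppose an $\alpha^2$-zCDP mechanism $M:\X^n\to[0,1]^k$ answers $q$ with expected $\ell_\infty$ error at most $\alpha$ on every dataset. Then, for every $n'\ge4n^2$, some $\alpha$-DP mechanism $M':\X^{n'}\to[0,1]^k$ answers $q$ with expected $\ell_\infty$ error at most $4\alpha$ on every dataset.
\end{thm}

The original statement has $n'=5n^2$ and error $10\alpha$, and assumes $\alpha\ge1/n$.

\subsubsection{Lower Bounds}

The main theorem no longer depends on information bounds, but they still follow quickly from the group privacy step. Theorem \ref{thm:mi} gives the general form.

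\begin{thm}[{\cite[Theorem 1.10]{BS16}}]\label{thm:mi-intro}
For a $\rho$-zCDP mechanism $M$ and a random dataset $X\in\X^n$, we have $I(X;M(X))\le\rho n^2$. The bound improves to $\rho n$ when $X$ has independent entries.
\end{thm}

\subsection{Related Work}

We know of no proof of \cite[Theorem 7.1]{BS16} other than the original. Our contribution is the direct route to that theorem. The individual tools have the following sources.

The closest construction is due to Beimel, Nissim, and Stemmer \cite[Lemmas 3.12 and 3.15]{BNS13}. They run a pure DP learner many times on a fixed dataset, use group privacy to show that the resulting list probably contains a good hypothesis, and select from the list with the exponential mechanism. The idea of obtaining candidates from a fixed dataset is theirs. Reweighting the distribution itself spares us the list, the union bound over it, and the event that it contains no good candidate. Also close is the work of Moran, Schefler, and Shafer \cite{MSS23}. They show that a class is learnable under pure DP if it has a learner whose outputs are close in KL divergence to a fixed prior.

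General base measures already appear in the paper of McSherry and Talwar \cite{MT07}, whose privacy argument we repeat. Lemma \ref{lem:dv} is the easy half of the Donsker--Varadhan formula \cite{DV75}. Using it to bound the normalizer of a Gibbs distribution is standard in PAC-Bayesian analysis \cite{Cat07}.

The bound in Proposition \ref{prop:group}, and the choice of order $j$ at step $j$, come from \cite{BS16}. Each step is an instance of the known weak triangle inequality for KL divergence; see \cite{Sha11} and \cite[Corollary A.3]{AC24}. Lemma \ref{lem:resample} is a form of \cite[Proposition C.3]{BS16}. Our proof of it combines the usual resampling of one entry \cite{BNSSSU16} with an idea of Jung et al.\ \cite{JLNRSS20}, which is to fix the output and average over the dataset.

Other routes to pure DP include randomized postprocessing of approximate DP mechanisms \cite{LWMW25} and likelihood envelopes for private multiplicative weights \cite{Fit26}. Their query release bounds depend on the size of the data universe, which plays no role in the theorem considered here.

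\subsection{Further Work}

Bun and Steinke observe that, for attribute means, their conversion uses a factor of $1/\alpha^2$ more data than the Laplace mechanism. Our bound has the same loss. Our mechanism may also call $M$ exponentially many times. It would be interesting to know when a better base measure reduces either cost.

\section{R\'enyi Divergence}\label{sec:renyi}

\begin{defn}[R\'enyi and KL Divergence]
For distributions $P\ll Q$ with $r=\mathrm{d}P/\mathrm{d}Q$, and for $a\in(1,\infty)$, set
\[\dr{a}{P}{Q}=\frac1{a-1}\log\E_P\left[r^{a-1}\right],\qquad \dr{1}{P}{Q}=\E_P[\log r].\]
Both are infinite if $P\not\ll Q$.
\end{defn}

Let $M$ be $(\xi,\rho)$-zCDP. Any two datasets are joined by a path of neighbors, so all the distributions $M(x)$ have the same null sets. Jensen's inequality gives $\mathrm{D}_1\le\mathrm{D}_a$, and letting $a\downarrow1$ shows that
\begin{equation}\label{eq:kl}
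\dr{1}{M(x)}{M(x')}\le\xi+\rho\qquad\text{for neighbors }x,x'.
\end{equation}

We use Pinsker's inequality \cite[Theorem 31]{vEH14} in the following form: if $P$ and $P'$ have densities $p$ and $p'$ with respect to $\mu$, then $\int|p-p'|\,\mathrm{d}\mu\le\sqrt{2\dr{1}{P}{P'}}$. Our other tool is a restatement of Jensen's inequality.

\begin{lem}[Change of Measure]\label{lem:dv}
If $\dr{1}{P}{Q}$ and $\E_Q[e^f]$ are finite, then
\[\E_P[f]\le\dr{1}{P}{Q}+\log\E_Q\left[e^f\right].\]
\end{lem}
\begin{proof}
With $r=\mathrm{d}P/\mathrm{d}Q$, we have $\E_P[f-\log r]\le\log\E_P[e^f/r]\le\log\E_Q[e^f]$.
\end{proof}

\section{Group Privacy}

We need group privacy only for KL divergence. For an integer $\ell\ge1$, write
\[K_\ell=\rho\ell^2+\xi\ell(1+\log\ell).\]

\begin{prop}\label{prop:group}
If $M$ is $(\xi,\rho)$-zCDP and $x,x'$ differ in at most $\ell$ entries, then $\dr{1}{M(x)}{M(x')}\le K_\ell$.
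\end{prop}
\begin{proof}
Let $P_0,\dots,P_\ell$ be the output distributions along a path of neighbors from $x$ to $x'$, and put $d_j=\dr{1}{P_0}{P_j}$. By \eqref{eq:kl}, $d_1\le\xi+\rho$.

Let $j\ge2$, and assume inductively that $d_{j-1}$ is finite. Lemma \ref{lem:dv} with $P=P_0$, $Q=P_{j-1}$, and $f=(j-1)\log(\mathrm{d}P_{j-1}/\mathrm{d}P_j)$ reads
\[(j-1)(d_j-d_{j-1})\le d_{j-1}+(j-1)\dr{j}{P_{j-1}}{P_j}.\]
The last divergence is at most $\xi+\rho j$. Dividing by $j(j-1)$ and rearranging gives
\[\frac{d_j}{j}\le\frac{d_{j-1}}{j-1}+\rho+\frac{\xi}{j}.\]
Summing, $d_\ell/\ell\le\rho\ell+\xi\sum_{j=1}^\ell 1/j\le K_\ell/\ell$.
\end{proof}

\section{Lower Bounds}

This section is not used in the proof of the main theorem. It derives the information bounds from Proposition \ref{prop:group} by the usual chain rule argument, as in \cite{BS16}. Theorem \ref{thm:mi-intro} consists of the cases $m=1$ and $\ell=1$ below, with $\xi=0$.

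\begin{thm}[{\cite[Theorem 6.3]{BS16}}]\label{thm:mi}
Let $M$ be $(\xi,\rho)$-zCDP on $\X^{m\ell}$, and let $X$ consist of independent blocks $X^1,\dots,X^m\in\X^\ell$. Then $I(X;M(X))\le mK_\ell$.
\end{thm}
\begin{proof}
Let $Y=M(X)$, and let $X^{-i}$ denote all blocks but the $i$th. By the chain rule and independence,
\[I(X;Y)=\sum_i I(X^i;Y\mid X^{<i})\le\sum_i I(X^i;Y,X^{>i}\mid X^{<i})=\sum_i I(X^i;Y\mid X^{-i}).\]
Condition on a value of $X^{-i}$, and fix a dataset $x'$ that agrees with it. Under this conditioning,
\[I(X^i;Y)=\E_{x\sim X}\left[\dr{1}{M(x)}{M(x')}\right]-\dr{1}{Y}{M(x')}\le K_\ell\]
by Proposition \ref{prop:group}. Hence each of the $m$ terms is at most $K_\ell$.
\end{proof}

\section{Constructing Pure DP Mechanisms from zCDP}

We now state and prove the main theorem in full.

\begin{thm}[cf.\ {\cite[Theorem 7.1]{BS16}}]\label{thm:main}
Let $n,n',k$ be positive integers and let $\alpha,\eps>0$. Let $q$ map $\X$ into the unit ball of a norm $\|\cdot\|$ on $\R^k$. Let $M:\X^n\to\R^k$ be $(\xi,\rho)$-zCDP, with $\E\|M(z)-q(z)\|\le\alpha$ for every $z\in\X^n$. Put
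\[A=\alpha+\sqrt{2(\xi+\rho)}+\frac{4K_n}{\eps n'}.\]
Then there is an $\eps$-DP mechanism $M':\X^{n'}\to\R^k$ such that, for every $x\in\X^{n'}$ and $\beta>0$,
\[\E\|M'(x)-q(x)\|\le A\qquad\text{and}\qquad
\mathbb{P}\left[\|M'(x)-q(x)\|>A+\frac4{\eps n'}\log\frac1\beta\right]\le\beta.\]
In particular, $A\le4\alpha$ whenever
\begin{equation}\label{eq:params}
\xi,\rho\le\alpha^2\qquad\text{and}\qquad n'\ge\frac4{\eps\alpha}\left(\rho n^2+\xi n(1+\log n)\right).
\end{equation}
\end{thm}

Three comments on the statement:
\begin{itemize}
\item Theorem 7.1 of \cite{BS16} assumes \eqref{eq:params} with an extra $+1$ inside the outer parentheses, and concludes both bounds with $10\alpha$ in place of $A$. It therefore follows from Theorem \ref{thm:main}.
\item Theorem \ref{thm:intro} is the case $\xi=0$, $\rho=\alpha^2$, $\eps=\alpha$ with the $\ell_\infty$ norm. The outputs of $M'$ stay in $[0,1]^k$ because they are outputs of $M$.
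\item Privacy concerns the output of $M'$. If $M'$ is implemented by the sampling loop in the introduction, the number of attempts must not be released.
\end{itemize}

The target $q(x)$ is an average of $n'$ points and need not be an average of $n$ points. The next lemma shows that $M$ can nevertheless be made to answer close to it.

\begin{lem}[Resampling]\label{lem:resample}
Let $q$ and $M$ be as in Theorem \ref{thm:main}. For every $x\in\X^{n'}$ there is an $\hat x\in\X^n$ with
\[\E\|M(\hat x)-q(x)\|\le\alpha+\sqrt{2(\xi+\rho)}.\]
\end{lem}
\begin{proof}
Let $\mu$ be any one output distribution of $M$, and let $p_z$ be the density of $M(z)$ with respect to $\mu$. Form $X=(X_1,\dots,X_n)$ by drawing entries of $x$ independently and uniformly. Form $X^{(i)}$ from $X$ by replacing $X_i$ with a fresh draw. Expectations over these draws are finite sums.

The dataset $X^{(i)}$ is independent of $X_i$ and is distributed as $X$. Thus, for each $y\in\R^k$, we have $\E[p_{X^{(i)}}(y)\,q(X_i)]=\E[p_X(y)]\,q(x)$, and so
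\begin{equation}\label{eq:swap}
\E[p_X(y)]\,\bigl(y-q(x)\bigr)
=\E\bigl[p_X(y)\,(y-q(X))\bigr]
+\frac1n\sum_{i=1}^n\E\bigl[(p_X(y)-p_{X^{(i)}}(y))\,q(X_i)\bigr].
\end{equation}
Take norms, use the triangle inequality and $\|q(X_i)\|\le1$, and integrate over $y$ against $\mu$:
\[\E\|M(X)-q(x)\|\le\E\|M(X)-q(X)\|+\frac1n\sum_{i=1}^n\E\int|p_X-p_{X^{(i)}}|\,\mathrm{d}\mu.\]
The first term on the right is at most $\alpha$. Each integral is at most $\sqrt{2(\xi+\rho)}$, by Pinsker's inequality and \eqref{eq:kl}. Some value $\hat x$ of $X$ does at least as well as the average.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix any $x^\circ\in\X^n$, and set $\mu=M(x^\circ)$ and $\lambda=\eps n'/4$. Define $M'(x)$ to have density
\[\frac{e^{-\lambda\|y-q(x)\|}}{Z(x)}\quad\text{with respect to }\mu,\qquad\text{where}\quad Z(x)=\int e^{-\lambda\|y-q(x)\|}\,\mathrm{d}\mu(y)\in(0,1].\]

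\emph{Privacy.} Changing one entry of $x$ moves $q(x)$ by at most $2/n'$. The numerator, and hence also $Z(x)$, changes by a factor between $e^{-\eps/2}$ and $e^{\eps/2}$. So $M'$ is $\eps$-DP.

\emph{Accuracy.} Fix $x$ and take $\hat x$ from Lemma \ref{lem:resample}. By Proposition \ref{prop:group}, $\dr{1}{M(\hat x)}{\mu}\le K_n$. Lemma \ref{lem:dv} with $P=M(\hat x)$, $Q=\mu$, and $f(y)=-\lambda\|y-q(x)\|$ now gives
\[-\log Z(x)\le\lambda\,\E\|M(\hat x)-q(x)\|+K_n\le\lambda A.\]
Since $\mu$ is a probability measure,
\begin{equation}\label{eq:moment}
\E\left[e^{\lambda\|M'(x)-q(x)\|}\right]=\int\frac{\mathrm{d}\mu}{Z(x)}=\frac1{Z(x)}\le e^{\lambda A}.
\end{equation}
Jensen's inequality turns \eqref{eq:moment} into the bound on the expectation, and Markov's inequality turns it into the tail bound. Finally, under \eqref{eq:params} the three terms of $A$ are at most $\alpha$, $2\alpha$, and $\alpha$.
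\end{proof}

\end{document}
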